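# Exponential sample size thresholds for distance-based mixture models of network populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet process mixtures of centered Erdős–Rényi kernels are consistent at every distribution on graphs with a fixed node set. We determine, to exponential order, how many networks they need when the number $M$ of node pairs grows, the concentration parameter is fixed and the population has independent edges. The threshold for posterior consistency in total variation is $2^{\Lambda+o(M)}$, where $\Lambda$ is the entropy of the population minus $M$ times the entropy of its least variable edge. A single absent edge can raise it to $2^{M+o(M)}$, and in that case we find the limiting learning curve. We then ask how much another distance can help. For every kernel that is centered at a graph and decreases with a given distance from it, some edge-independent population requires $2^{M/2-o(M)}$ networks. A randomly constructed metric attains this exponent for all edge-independent populations at once. Changing the distance can therefore reduce the worst-case sample size to its square root, and no further.

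## 1 Introduction

Samples of networks on a common node set arise whenever the same relations are recorded on many units, as with brain scans of a cohort. One way of modeling them describes each subpopulation by a representative graph and a dispersion around it. Lunagómez et al. (2021) develop this idea for general graph distances, with the Hamming distance giving the centered Erdős–Rényi (CER) distribution. Young et al. (2022) and Mantziou et al. (2024) use finite mixtures of a variant with separate false positive and false negative rates.

Barile et al. (2025) introduce a location-scale Dirichlet process (DP) mixture of CER kernels. They prove that it has full Kullback–Leibler support and is strongly consistent when the number $N$ of nodes is fixed. Their proof places one component on each of the $2^M$ graphs, where $M=\binom N2$, so it gives no useful indication of the sample size required. They also ask how kernels based on other distances would affect the rate of convergence.

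We study both issues for populations with independent edges. This class contains the CER distribution, its two-rate variant, and stochastic block models with given blocks. It is statistically easy, since smoothed edge frequencies are consistent as soon as $n/M\to\infty$. Any larger requirement is a cost of the model.

Known negative results for DP mixtures include inconsistency for the number of components (Miller and Harrison, 2014) and degeneracy of the partition in high dimensions (Chandra et al., 2023). Our results concern the estimated distribution itself. Montúfar (2013) counts the product distributions needed to represent an arbitrary law on binary strings, whereas here the target is a single product distribution and the components are restricted. Romanov et al. (2022) find a channel capacity threshold for estimating the centers of a Gaussian mixture.

The closest earlier work is in information theory. Our approximations use the soft covering method of Wyner (1975) and Han and Verdú (1993), as developed by Cuff (2013). Cuff (2013, Section II-F) shows, by concatenating two erasure channels, that the common information of a binary erasure source equals one bit up to erasure probability $1/2$ and decreases afterwards. That computation suggests both the hard instances and the components used in Section 3. The posterior arguments build on the bracketing method of Barron et al. (1999) and the stick-breaking sieve of Shen et al. (2013).

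### 1.1 Our contribution

All results concern edge-independent populations, total variation loss, a fixed concentration parameter and $N\to\infty$.

i) We find the exponent of the sample size at which the DP mixture of CER kernels becomes consistent, for every such population.

ii) When one edge is always absent and the others are sufficiently variable, we find the limiting error below this threshold. It is given by Shannon's distortion-rate function.

iii) We prove that no distance brings the worst-case sample size below $2^{M/2-o(M)}$, whatever the base measure.

iv) We construct a metric that attains the exponent $1/2$. The main step is an inequality showing that no profile of edge probabilities is harder than the erasure profile.

Section 2 treats the CER kernel and Section 3 general distances. Section 4 contains concluding remarks. Proofs are given in the Supplementary Material that follows the references.

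## 2 The mixture of CER kernels

### 2.1 Preliminaries

We identify a graph $G$ with its vector of edge indicators $(G_e)\in\mathscr G=\{0,1\}^M$. We write $\log$ for the binary logarithm, $h$ for the binary entropy in bits, $h^{-1}$ for its inverse on $[0,1/2]$, and $\mathrm{TV}(p,f)=\frac12\|p-f\|_1$. The uniform distribution on a set $B$ is $U_B$.

Given kernels $\psi_\vartheta$, a base measure $P_0$ and a fixed $c>0$, the DP mixture is
$$
f=\sum_{j\ge1}w_j\psi_{\vartheta_j},\qquad w_j=V_j\prod_{i<j}(1-V_i),
$$
where the $V_j\sim\mathrm{Beta}(1,c)$ and $\vartheta_j\sim P_0$ are independent. We denote the prior by $\Pi$.

The CER kernel with mode $C\in\mathscr G$ and dispersion $\alpha\in(0,1/2)$ flips each coordinate of $C$ independently with probability $\alpha$. The base measure of Barile et al. (2025) is
$$
\alpha\sim\mathrm{Beta}(a,b)\text{ conditioned on }(0,1/2),\qquad C\mid\alpha\sim\mathrm{CER}(G_0,\alpha). \tag{1}
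$$
We keep $a,b>0$ fixed. The graph $G_0$ is arbitrary and may be computed from the data, as it is in their empirical Bayes implementation.

The observations $G^{(1)},\dots,G^{(n)}$ are independent draws from an *edge-independent* distribution $p_*=\bigotimes_e\mathrm{Bern}(p_e)$, whose entropy is $H(p_*)=\sum_eh(p_e)$. Limits are taken as $N\to\infty$, and both $n$ and $p_*$ may depend on $N$ in any way.

**Definition 2.1.** A property of $f$ holds *a posteriori* if its posterior probability tends to one in probability. The posterior is *consistent* if, for every $\delta>0$, $\mathrm{TV}(p_*,f)\le\delta$ a posteriori.

### 2.2 The sample size threshold

Let $q_*=\min_e\min\{p_e,1-p_e\}$ and define
$$
\Lambda(p_*)=H(p_*)-Mh(q_*),\qquad \alpha_n=h^{-1}\!\left(\frac{(H(p_*)-\log n)_+}{M}\right).
$$

**Theorem 2.1.** *Consider the DP mixture of CER kernels with base measure (1). Let $p_*$ be edge-independent and fix $\varepsilon>0$.*

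*(i) If $n\ge2^{\Lambda(p_*)+\varepsilon M}$, the posterior is consistent.*

*(ii) If $n\le2^{\Lambda(p_*)-\varepsilon M}$, then $\alpha_n-q_*\ge h^{-1}(\varepsilon)$ and, for every $\delta>0$,*
$$
\mathrm{TV}(p_*,f)\ge\alpha_n-q_*-\delta\quad\text{a posteriori.}
$$
*Part (ii) holds for every base measure.*

The cause is the single dispersion parameter. To fit the least variable edge, the components need dispersion at most about $q_*$. All remaining entropy must then be supplied by the number of components.

For example, a stochastic block model with two equal blocks, within-block probability $1/2$ and between-block probability $1/10$ has $\Lambda\approx0.27M$. In general $\Lambda\le M$. If $p_{e_0}=0$ for one pair and $p_e=1/2$ for all others, then $\Lambda=M-1$. The worst-case exponent of the CER mixture is thus $1$, the same as that of a histogram on $\mathscr G$.

### 2.3 Learning that an edge is absent

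The bound in Theorem 2.1(ii) is attained.

**Theorem 2.2.** *Consider the DP mixture of CER kernels with base measure (1). Let $p_*$ be edge-independent with $p_{e_0}=0$ for one pair $e_0$. Suppose that $\alpha_n\to\alpha\in(0,1/2)$ and that, for a fixed $\varepsilon>0$, all other $p_e$ lie in $[\alpha+\varepsilon,1-\alpha-\varepsilon]$. Then, for every $\delta>0$,*
$$
|f(G_{e_0}=1)-\alpha|\le\delta\quad\text{and}\quad|\mathrm{TV}(p_*,f)-\alpha|\le\delta\qquad\text{a posteriori.}
$$
*For the posterior mean of $f$, both quantities converge to $\alpha$ in probability.*

Suppose that the other edges are fair coins and $n=\lfloor2^{rM}\rfloor$, with $0<r<1$. The predictive probability of the edge that is never observed then tends to $h^{-1}(1-r)$, the distortion-rate function of a fair bit. After $2^{M/2}$ networks, none of which contains the edge, the model still predicts it with probability about $0.11$.

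## 3 Kernels based on other distances

### 3.1 A lower bound for every distance

The natural generalization of the CER kernel replaces the Hamming distance by another metric $d$ (Lunagómez et al., 2021):
$$
\psi_{C,\gamma}(G)=\frac{e^{-\gamma d(G,C)}}{Z_C(\gamma)},\qquad C\in\mathscr G,\ \gamma>0. \tag{2}
$$
The Hamming distance with $\gamma=\ln\{(1-\alpha)/\alpha\}$ gives back the CER kernel. Our lower bound covers a larger class.

**Definition 3.1.** A family of kernels $\psi_{C,\sigma}$, with mode $C\in\mathscr G$ and $\sigma$ in an arbitrary parameter space, is *radial* if there is a function $d:\mathscr G\times\mathscr G\to\mathbb R$ such that each $\psi_{C,\sigma}(G)$ is a nonincreasing function of $d(G,C)$.

The function $d$ need not be a metric, and it may depend on $N$. Spectral and diffusion distances are included, with any number of shape parameters.

A *subcube* of dimension $m$ is a set $A\subseteq\mathscr G$ obtained by fixing $M-m$ coordinates. The distribution $U_A$ is edge-independent, with all $p_e\in\{0,1/2,1\}$.

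**Theorem 3.1.** *For every radial family, a proportion $1-o(1)$ of the subcubes $A$ of dimension $\lfloor M/2\rfloor$ have the following properties.*

*(i) Every mixture $f$ of kernels with at most $2^{M/2-2M^{4/5}}$ distinct modes satisfies $\mathrm{TV}(U_A,f)\ge1-4/M$.*

*(ii) If $p_*=U_A$ and $n\le2^{M/2-3M^{4/5}}$, then $\mathrm{TV}(p_*,f)\ge1-\delta$ a posteriori, for every $\delta>0$ and every base measure for which the posterior is defined.*

*The same holds for the kernel with separate false positive and false negative rates.*

These populations have about $2^{M/2}$ support points. On most of them, therefore, no radial kernel improves on the exponent of the empirical distribution.

Theorems 2.1(ii) and 3.1(ii) concern draws from the posterior. They also imply a bound for the posterior mean $\hat f_l$ based on the first $l$ observations.

**Corollary 3.1.** *In the setting of Theorem 2.1(ii) or Theorem 3.1(ii), suppose also that the kernel has the form (2), that $P_0$ does not depend on the data, and that $n\ge2^{\varepsilon'M}$ for a fixed $\varepsilon'>0$. Then*
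$$
\liminf_{N\to\infty}\ \frac1n\sum_{l=0}^{n-1}\mathbb E\,\mathrm{KL}(p_*;\hat f_l)>0 .
$$

### 3.2 An optimal metric

The exponent $1/2$ is sharp, already for kernels of the form (2).

**Theorem 3.2.** *For every $\varepsilon>0$ there are metrics $d=d_N$ on $\mathscr G$ with the following property. Consider the DP mixture of the kernels (2), where under $P_0$ the mode is uniform and $\gamma$ is independently $\mathrm{Exp}(1)$. If $n\ge2^{(1/2+\varepsilon)M}$, the posterior is consistent at every edge-independent $p_*$.*

The metric does not depend on $p_*$. The proof selects at random fewer than $2^M$ subcubes whose sparse mixtures approximate every edge-independent distribution of large entropy. It then builds a shortest-path metric under which the uniform distribution on each selected subcube is nearly a kernel.

## 4 Discussion

For edge-independent populations, the worst-case sample size of a distance-based DP mixture has exponent $1$ under the Hamming distance and exponent $1/2$ under the best possible distance. This settles, for this class and to exponential order, how far the choice of distance can improve the consistency theorem of Barile et al. (2025). The results are asymptotic. They concern estimation of the population distribution and make no claim about clustering accuracy.

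The proof of Theorem 3.1 locates the obstruction in the requirement that the location parameter be a graph. There are $2^M$ graphs, but about $2^{3M/2}$ subcubes of dimension $M/2$. Kernels with a parameter for each coordinate avoid it (Dunson and Xing, 2009). So does the generalized CER distribution with a weighted location graph, which Barile et al. (2026) introduce as a prior and which could also serve as a kernel.

The metric of Theorem 3.2 establishes sharpness and is not a practical proposal. We do not know whether an explicit metric attains the exponent $1/2$, nor the exact exponent of the diffusion distance.

---

# Supplementary Material

Section S1 collects general lemmas. Section S2 proves the results of Section 2, and Sections S3 and S4 prove those of Section 3.

Throughout, $M$ is sufficiently large. A quantity is *negligible* if it is $O(2^{-\kappa M})$, where $\kappa>0$ and the implied constant depend only on the fixed parameters. We use two standard bounds.

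* **Bernstein.** If $Y_1,\dots,Y_M$ are independent and the $\mathbb E2^{|Y_e|}$ are bounded by a constant, then $\mathbb P(|\sum_e(Y_e-\mathbb EY_e)|>\eta M)$ is negligible for each fixed $\eta>0$.
* **Chernoff.** A sum of independent variables in $[0,t]$ with mean at most $s/6$ exceeds $s$ with probability at most $2^{-s/t}$.

By the first bound, for edge-independent $p$ the set
$$
T_\eta(p)=\{G:|\log p(G)+H(p)|\le\eta M\}
$$
has a complement of negligible $p$-probability, uniformly in $p$. Also $|T_\eta(p)|\le2^{H(p)+\eta M}$.

## S1 Auxiliary results

**Lemma S1.** *For every kernel, base measure and $\delta>0$, a posteriori $f$ is within total variation $\delta$ of a mixture of at most $n+M$ kernels.*

*Proof.* Condition on the data and on their $n$ latent parameters. By conjugacy of the DP (Ghosal and van der Vaart, 2017, Chapters 4 and 5), the mixing measure is distributed as $WP'+(1-W)P''$. Here $W\in[0,1]$, $P'\sim\mathrm{DP}(c,P_0)$, and $P''$ is supported on the latent parameters. The weight of $P'$ beyond its first $M$ atoms has mean $\{c/(1+c)\}^M$. Markov's inequality concludes the proof. ∎

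The next lemma is a form of soft covering.

**Lemma S2.** *Fix $\eta>0$. Let $p$ be edge-independent and let $g$ be a mixture of distributions $\varphi$. Suppose that $\|g-p\|_1$ and $\sup_\varphi\varphi\{G:\varphi(G)>2^{-m}\}$ are negligible. If $K\ge2^{H(p)-m+2\eta M}$, some of these distributions $\varphi_1,\dots,\varphi_K$ make $\|K^{-1}\sum_k\varphi_k-p\|_1$ negligible.*

*Proof.* Draw the $\varphi_k$ independently from the mixing law. Let $\varphi'$ equal $\varphi$ on $T_\eta(p)\cap\{\varphi\le2^{-m}\}$ and zero elsewhere. Then $\mathbb E\|\varphi-\varphi'\|_1$ is negligible and $\mathrm{Var}\,\varphi'(G)\le2^{-m}g(G)$. By Cauchy–Schwarz,
$$
\mathbb E\Big\|\frac1K\sum_k\varphi_k'-\mathbb E\varphi'\Big\|_1\le\sum_{G\in T_\eta(p)}\sqrt{\frac{2^{-m}g(G)}K}\le\sqrt{\frac{|T_\eta(p)|2^{-m}}K}\le2^{-\eta M/2}.
$$
The expected distance from $p$ is thus negligible, and some realization does at least as well. ∎

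In the rest of this section the kernel has the form (2). Call a distribution $\varphi$ *accessible* if
$$
P_0\{\vartheta:\psi_\vartheta\ge(1-1/M)\varphi\text{ pointwise}\}\ge e^{-M^2}.
$$
We assume that $U_{\mathscr G}$ is accessible, and verify this for each model below. Call $g$ *approximable* if it is within negligible distance of an average of $K$ accessible distributions, where $K\le4^M$ and $KM^2=o(n)$.

**Lemma S3.** *If $g$ is approximable and $p_*\le2g$, then for each $t>0$, with probability tending to one,*
$$
\int\prod_lf(G^{(l)})\,d\Pi\ge e^{-tn}\prod_lg(G^{(l)}).
$$

*Proof.* Mix the approximating average with $U_{\mathscr G}$, giving the latter weight $M^{-2}$. The result is $f^\circ=\sum_{k\le K+1}v_k\varphi_k$, with all $\varphi_k$ accessible and
$$
v_k\ge8^{-M},\qquad f^\circ\ge M^{-2}2^{-M},\qquad\|f^\circ-g\|_1=O(M^{-2}).
$$
Consider the prior event that, for all $k\le K+1$,
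$$
(1-2/M)v_k\le w_k\le(1-1/M)v_k,\qquad\psi_{\vartheta_k}\ge(1-1/M)\varphi_k .
$$
On this event $f\ge(1-3/M)f^\circ$. With $R_k=1-\sum_{j\le k}w_j$, the density of $(w_1,\dots,w_{K+1})$ is $c^{K+1}R_{K+1}^{c-1}/\prod_{k\le K}R_k$, which is at least $c^{K+1}M^{-c}$ on the event. Its prior probability is therefore at least
$$
M^{-c}\prod_k\frac{cv_ke^{-M^2}}M\ge e^{-3KM^2}=e^{-o(n)}.
$$
Hence the integral is at least $e^{-o(n)}\prod_lf^\circ(G^{(l)})$ for every dataset.

For $x\ge y>0$ we have $x\ln(x/y)\le(x-y)\{1+\ln(x/y)\}$. Therefore
$$
\mathbb E_{p_*}\ln_+(g/f^\circ)\le2\{1+\ln(M^22^M)\}\|g-f^\circ\|_1\to0 .
$$
Markov's inequality gives $\sum_l\ln(g/f^\circ)(G^{(l)})\le tn/2$ with probability tending to one. ∎

Let $\mathcal F_J$ be the prior event $\{\sum_{j>J}w_j\le4^{-M}\}$. The variable $-\ln\sum_{j>J}w_j$ has a Gamma distribution with shape $J$ and rate $c$, so
$$
\Pi(\mathcal F_J^{\mathsf c})\le\frac{(2cM)^J}{J!}\le\Big(\frac{2ecM}J\Big)^J. \tag{S1}
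$$

The next lemma allows the likelihood to be discounted by a factor $\chi$, which is needed for Theorem 2.2.

**Lemma S4.** *Fix $\varepsilon,\delta\in(0,1)$ and $\beta\in[1/2,1]$, and let $n\ge2^{\varepsilon M}$. Put $\zeta=\delta^2/200$, $\xi=\zeta\varepsilon/8$ and $J=\lceil\zeta n/M\rceil$. Assign to each prior realization a function $\chi:\mathscr G\to[0,1]$ which, on $\mathcal F_J$, depends only on the first $J$ modes. Suppose that $f^\flat=\chi f$ always has total mass at most $\beta+\xi$. Then, with probability at least $1-2e^{-\xi n}$,*
$$
\int_{\|f^\flat-\beta p_*\|_1>\delta}\ \prod_l\frac{f^\flat(G^{(l)})}{\beta p_*(G^{(l)})}\,d\Pi\le2e^{-\xi n}.
$$

*Proof.* **Part 1: outside $\mathcal F_J$.** By (S1), $\Pi(\mathcal F_J^{\mathsf c})\le e^{-J\varepsilon M/2}\le e^{-4\xi n}$. By Fubini's theorem, the integral over $\mathcal F_J^{\mathsf c}$ has mean at most $(1+2\xi)^ne^{-4\xi n}\le e^{-2\xi n}$. It exceeds $e^{-\xi n}$ with probability at most $e^{-\xi n}$.

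**Part 2: brackets.** The function $Z_C(\gamma)$ decreases continuously from $2^M$ to $1$. Choose the points $0=\gamma_0<\gamma_1<\cdots$ at which it equals $2^M(1+1/M)^{-i}$. There are at most $M^2$ of them. If $\gamma_i$ is the largest one not exceeding $\gamma$, then $\psi_{C,\gamma}\le(1+1/M)\psi_{C,\gamma_i}$.

On $\mathcal F_J$, bound each of the first $J$ kernels in this way and round its weight up to a multiple of $1/(JM)$. Replace the remaining terms by the constant $4^{-M}$. This gives $\bar f\ge f$ with $\|\bar f-f\|_1\le3/M$. The number of choices of modes, grid points and rounded weights is at most
$$
(2^MM^2)^J\binom{JM+2J}J\le4^{MJ}\le e^{2\zeta n}.
$$

**Part 3: testing.** Suppose also that $\|f^\flat-\beta p_*\|_1>\delta$, and put $z=\chi\bar f/\beta$. There are at most $e^{2\zeta n}$ such functions. Each satisfies
$$
z\ge f^\flat/\beta,\qquad\|z\|_1\le1+2\xi+6/M,\qquad\|z-p_*\|_1\ge\delta/2 .
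$$
Cauchy–Schwarz gives $\|z-p_*\|_1^2\le5\sum(\sqrt z-\sqrt{p_*})^2$. Consequently
$$
\sum\sqrt{zp_*}\le1+\xi+3/M-\delta^2/40\le1-\delta^2/50 .
$$
Apply Markov's inequality to the square root of $\prod_l(z/p_*)(G^{(l)})$ and take a union bound. The probability that some such product exceeds $e^{-\xi n}$ is at most $\exp\{n(2\zeta+\xi/2-\delta^2/50)\}\le e^{-\xi n}$. ∎

**Lemma S5.** *If $p_*$ is approximable and $n\ge2^{\varepsilon M}$ for a fixed $\varepsilon>0$, the posterior is consistent.*

*Proof.* In Bayes' formula, bound the numerator by Lemma S4 with $\chi=1$ and $\beta=1$. Bound the denominator by Lemma S3 with $g=p_*$ and $t=\xi/2$. ∎

## S2 Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1(i).* We first show that $\mathrm{CER}(C,\alpha)$ is accessible for all $C$, all $G_0$ and all $\alpha\in[0,1/2]$, endpoints included. The case $\alpha=1/2$ is $U_{\mathscr G}$.

Let $\alpha'=(1-M^{-2})\alpha+M^{-2}s$ with $s\in[1/4,1/3]$. Then
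$$
\mathrm{CER}(C,\alpha')\ge(1-M^{-2})^M\,\mathrm{CER}(C,\alpha)\ge(1-1/M)\,\mathrm{CER}(C,\alpha).
$$
These values of $\alpha'$ fill an interval of length $1/(12M^2)$ inside $[1/(4M^2),1/2)$, which has prior probability $M^{-O(1)}$. Given such an $\alpha'$, the mode $C$ has probability at least $(4M^2)^{-M}$. The product exceeds $e^{-M^2}$.

Every $p_e$ lies in $[q_*,1-q_*]$, so $\mathrm{Bern}(p_e)$ is a mixture of $\mathrm{Bern}(q_*)$ and $\mathrm{Bern}(1-q_*)$. Hence $p_*$ is a mixture of the distributions $\mathrm{CER}(C,q_*)$. Let $\eta=\min\{\varepsilon,1\}/4$. Lemma S2 applies with $m=Mh(q_*)-\eta M$ and $K=\lceil2^{\Lambda(p_*)+3\eta M}\rceil$. Thus $p_*$ is approximable, and Lemma S5 gives consistency.

Finally, $G_0$ may depend on the data. The event used in Lemma S3 does not involve $G_0$, and the exceptional probability $2e^{-\xi n}$ in Lemma S4 can be summed over all $2^M$ values of $G_0$. ∎

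The remaining two proofs use the following facts. Let $E$ be the union of the Hamming balls of radius $\rho M$ around $K$ graphs, with $0<\rho\le1/2$. Each ball has at most $2^{Mh(\rho)}$ elements. Intersecting with $T_\eta(p_*)$ shows that, for fixed $\eta>0$,
$$
\log K\le H(p_*)-Mh(\rho)-2\eta M\quad\Longrightarrow\quad p_*(E)\text{ is negligible.} \tag{S2}
$$
By Hoeffding's inequality, a CER kernel $\psi$ centered at one of the $K$ graphs, with dispersion at most $\rho-t$, satisfies
$$
\psi(E^{\mathsf c})\le e^{-2t^2M}. \tag{S3}
$$

*Proof of Theorem 2.1(ii).* By assumption $h(\alpha_n)\ge h(q_*)+\varepsilon$. Since $h$ is subadditive, $\alpha_n-q_*\ge h^{-1}(\varepsilon)$.

By Lemma S1 it suffices to consider a mixture $f$ of $K=n+M$ kernels. Fix $0<t<h^{-1}(\varepsilon)/2$ and define $E$ from the modes of $f$, with $\rho=\alpha_n-t$. By concavity, $h(\alpha_n)-h(\rho)\ge1-h(1/2-t)>0$. Since $\log K\le H(p_*)-Mh(\alpha_n)+\log(M+1)$, implication (S2) applies.

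Choose a pair attaining $q_*$, and let $S$ be the set of graphs in which it takes its more likely value. Then $p_*(S\setminus E)\ge1-q_*-o(1)$. A kernel with dispersion at least $\alpha_n-2t$ gives $S$ probability at most $1-\alpha_n+2t$. Every other kernel of $f$ gives $E^{\mathsf c}$ probability $o(1)$, by (S3). Hence
$$
\mathrm{TV}(p_*,f)\ge p_*(S\setminus E)-f(S\setminus E)\ge\alpha_n-q_*-2t-o(1).
$$
As $t$ is arbitrary, the result follows. ∎

*Proof of Theorem 2.2.* Put $\beta=1-\alpha$ and $S=\{G:G_{e_0}=0\}$. We show that, for every $\delta\in(0,1)$,
$$
\|f1_S-\beta p_*\|_1\le5\delta\quad\text{a posteriori.} \tag{S4}
$$
This suffices, because $f(G_{e_0}=1)=1-f(S)$ and $\mathrm{TV}(p_*,f)=\sum_{G\in S}(p_*-f)_+(G)$. The statement for the posterior mean follows since the norm in (S4) is bounded and convex in $f$.

As $H(p_*)\ge(M-1)h(\alpha+\varepsilon)$ and $\alpha_n\to\alpha$, we have $n\ge2^{\varepsilon'M}$ for some fixed $\varepsilon'\in(0,1)$. Take $\xi$ and $J$ from Lemma S4 applied with $\varepsilon'$ and $\delta$. Set
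$$
t=\min\{\xi/8,\alpha/4,\varepsilon\},\qquad J'=\lceil n/\sqrt M\rceil\ge J .
$$

**Part 1: the denominator.** Obtain $g$ from $p_*$ by changing $p_{e_0}$ to $\alpha+t$. On $S$ we have $g=(\beta-t)p_*\ge p_*/2$. Moreover,
$$
\Lambda(g)=H(p_*)-(M-1)h(\alpha+t)\le\log n-\kappa M
$$
for some fixed $\kappa>0$. By the proof of Theorem 2.1(i), $g$ is approximable. Lemma S3 gives, with probability tending to one,
$$
\int\prod_l\frac{f(G^{(l)})}{\beta p_*(G^{(l)})}\,d\Pi\ge e^{-tn}(1-2t)^n\ge e^{-4tn}\ge e^{-\xi n/2}. \tag{S5}
$$

**Part 2: discounting narrow components.** Call the first $J$ components *leading* on $\mathcal F_J$, and the first $J'$ components leading on $\mathcal F_{J'}\setminus\mathcal F_J$. Let $E$ be the union of the balls of radius $(\alpha-t)M$ around the leading modes. On $\mathcal F_{J'}$ put
$$
\chi=1_{S\setminus E}+M^{-1}1_{S\cap E},
$$
and outside $\mathcal F_{J'}$ put $\chi=0$.

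Let $\omega$ be the total weight of the leading components with dispersion below $\alpha-2t$. By (S3), uniformly on $\mathcal F_{J'}$,
$$
\|f^\flat\|_1\le(\beta+2t)(1-\omega)+o(1),\qquad f(S)\le\beta+2t+\omega+o(1).
$$
The first bound shows that Lemma S4 applies.

Suppose that $\|f^\flat-\beta p_*\|_1\le\delta$ for a realization in $\mathcal F_{J'}$. Then $\|f^\flat\|_1\ge\beta-\delta$, and the first bound gives $\omega\le2\delta+4t+o(1)$. The second gives
$$
\|f1_S-f^\flat\|_1=f(S)-\|f^\flat\|_1\le3\delta+6t+o(1).
$$
So this realization satisfies the inequality in (S4).

**Part 3: the discount affects few observations.** Since $J'\le n$, (S2) shows that every possible $E$ has $p_*(E)\le2^{-\kappa'M}$, for a fixed $\kappa'>0$. There are at most $2^{MJ'}$ such sets. The probability that one of them contains at least $nM^{-1/4}$ observations is at most
$$
2^{MJ'}\,2^n\,2^{-\kappa'nM^{3/4}}\to0 .
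$$
Outside this event, simultaneously on all of $\mathcal F_{J'}$,
$$
\prod_lf(G^{(l)})\le M^{nM^{-1/4}}\prod_lf^\flat(G^{(l)})=e^{o(n)}\prod_lf^\flat(G^{(l)}).
$$

**Part 4: conclusion.** By (S1), the contribution of $\mathcal F_{J'}^{\mathsf c}$ to the integral in (S5) has mean at most $2^ne^{-\varepsilon'n\sqrt M/2}\le e^{-2n}$. It is therefore at most $e^{-n}$, except with probability $e^{-n}$. Combining this with Parts 1–3 and Lemma S4, the posterior probability that the inequality in (S4) fails is, with probability tending to one, at most
$$
e^{\xi n/2}\{2e^{o(n)-\xi n}+e^{-n}\}\to0 .
$$
The exceptional events that involve $G_0$ have probability at most $3e^{-\xi n}$, so a union bound again allows $G_0$ to depend on the data. ∎

## S3 Proofs of Theorem 3.1 and Corollary 3.1

*Proof of Theorem 3.1.* We reduce to uniform distributions on sets, show that a large set rarely has much of its mass in a random subcube, and count.

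**Part 1: reduction.** We claim that each mode $C$ has a family $\mathcal B_C$ of at most $M^3$ nonempty sets such that every kernel with mode $C$ is within total variation $1/M$ of a mixture of the $U_B$, $B\in\mathcal B_C$.

For a radial family, order the graphs by $d(\cdot,C)$, breaking ties in a fixed way. A distribution that is nonincreasing in this order is a mixture of uniform distributions on initial segments. Shorten each segment to the largest length of the form $\lceil(1+1/M)^i\rceil$ not exceeding its own. This costs at most $1/M$ in total variation and leaves at most $M^2$ lengths.

For the two-rate kernel, use the at most $(M+1)^2$ sets on which the numbers of false positives and false negatives are constant.

**Part 2: large sets rarely fit.** Let $A$ be a uniformly random subcube of dimension $m=\lfloor M/2\rfloor$. Call $B$ *large* if $|B|\ge2^{M^{4/5}}$, and say that $B$ *fits* $A$ if $|B\cap A|\ge|B|/M$. We show that every large $B$ satisfies
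$$
\mathbb P(B\text{ fits }A)\le\frac{2^{m-M}}{|B|}\,e^{-M^{3/5}/4}. \tag{S6}
$$

Put $k=\lceil\sqrt M\rceil$ and $j=\lfloor\log(|B|/M)-2\sqrt M\rfloor$. Draw $k$ graphs independently from $U_B$, independently of $A$. Call this tuple *spread* if it is nonconstant on at least $j$ coordinates.

A tuple that is not spread lies in one of at most $3^M$ subcubes of dimension below $j$. This has probability at most
$$
3^M(2^j/|B|)^k\le(3/4)^MM^{-k}.
$$
Thus, given any $A$ that $B$ fits, the tuple is spread and lies in $A$ with probability at least $M^{-k}/2$.

Conversely, fix a spread tuple and $j$ coordinates on which it is nonconstant. For $A$ to contain the tuple, these coordinates must be free, and the $M-m$ fixed values must agree with the first graph. This has probability at most
$$
2^{m-M}\prod_{i=0}^{j-1}\frac{(m-i)_+}{M-i}\le2^{m-M-j}e^{-j(j-1)/(2M)},
$$
because $(m-i)_+/(M-i)\le\frac12(1-i/M)$. Comparing the two estimates,
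$$
\mathbb P(B\text{ fits }A)\le2M^k\,2^{m-M-j}e^{-j(j-1)/(2M)}.
$$
Now $2M^k2^{-j}=e^{O(\sqrt M\ln M)}/|B|$ and $j\ge(1-o(1))M^{4/5}$. This proves (S6).

**Part 3: counting.** Let $R(A)$ be the sum of $|B|/2^m$ over all large $B\in\bigcup_C\mathcal B_C$ that fit $A$. There are at most $2^MM^3$ sets, so (S6) gives $\mathbb ER(A)\le M^3e^{-M^{3/5}/4}$. Hence $R(A)\le1/M$ for a proportion $1-o(1)$ of the subcubes.

Fix such an $A$, and let $f$ have $K\le2^{M/2-2M^{4/5}}$ modes. Among the sets attached to these modes, let $E$ be the union of those that are not large or that fit $A$. Then
$$
U_A(E)\le KM^32^{M^{4/5}-m}+R(A)\le2/M .
$$
Each attached set $B$ either lies in $E$ or does not fit $A$, so $U_B(A\setminus E)\le1/M$. By Part 1, $f(A\setminus E)\le2/M$. This proves (i). Statement (ii) follows from (i) and Lemma S1. ∎

*Proof of Corollary 3.1.* Let $L_n=\int\prod_l(f/p_*)(G^{(l)})\,d\Pi$. For some fixed $\delta>0$, the set $\{\|f-p_*\|_1>\delta\}$ contributes at least half of $L_n$, with probability tending to one. Lemma S4 with $\chi=1$ and $\beta=1$ then gives $L_n\le4e^{-\xi n}$ with probability tending to one. Also $\mathbb E\ln_+L_n\le\mathbb EL_n\le1$. By the chain rule,
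$$
\sum_{l<n}\mathbb E\,\mathrm{KL}(p_*;\hat f_l)=-\mathbb E\ln L_n\ge(1-o(1))\,\xi n .\qquad∎
$$

## S4 Proof of Theorem 3.2

We identify a subcube with a word in $\{0,1,*\}^M$, where $*$ marks a free coordinate.

### S4.1 An inequality for one edge

Let $p\in[0,1]$, $\bar p=1-p$, $v=4p\bar p$ and $\lambda\in(0,1/2]$. Draw $y\in\{0,1,*\}$ with probabilities
$$
\pi(0)=\bar p-\lambda v/2,\qquad\pi(1)=p-\lambda v/2,\qquad\pi(*)=\lambda v .
$$
Let $x=y$ if $y\ne*$, and let $x$ be a fair bit otherwise. Then $x\sim\mathrm{Bern}(p)$. Define a reference law, which does not depend on $p$, by
$$
Q_\lambda(*)=\lambda/2,\qquad Q_\lambda(0)=Q_\lambda(1)=\tfrac12(1-\lambda/2).
$$

**Lemma S6.** *With $\mu=-2\log(1-\lambda/2)$ and the convention $0\ln(1/0)=0$,*
$$
h(p)\le v+\tfrac38v\ln(1/v)\le\tfrac12(1+v), \tag{S7}
$$
$$
I:=\mathbb E\log\frac{\mathbb P(y\mid x)}{Q_\lambda(y)}\le1-\mu\Big\{h(p)-\lambda v-\frac12\Big\}. \tag{S8}
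$$

*Proof.* For $p\in\{0,1\}$ both claims are immediate, so let $0<p<1$. The function
$$
\phi(s)=\frac{-s\ln s}{1-s}=1-\sum_{k\ge1}\frac{(1-s)^k}{k(k+1)}
$$
is concave on $(0,1)$. Therefore
$$
h(p)\ln2+p\bar p\ln(p\bar p)=p\bar p\{\phi(p)+\phi(\bar p)\}\le2p\bar p\,\phi(1/2)=p\bar p\ln4 .
$$
This says that $h(p)\le v+v\ln(1/v)/(4\ln2)$. Since $1/(4\ln2)<3/8$ and $v\ln(1/v)\le1-v$, we obtain (S7).

The conditional probability $r_x$ of $y=*$ is $r_1=2\lambda\bar p$ or $r_0=2\lambda p$. Hence $\mathbb Er_x=\lambda v$ and $\mathbb Er_x^2=\lambda^2v$. Write $\mu'=\mu\ln2$. Separating the cases $y=*$ and $y=x$,
$$
I\ln2=\frac{\lambda v}2\ln(4v)+(1-\lambda v)\Big(\ln2+\frac{\mu'}2\Big)+\mathbb E\{(1-r_x)\ln(1-r_x)\}.
$$
The last term is at most $\mathbb E(r_x^2-r_x)=-\lambda(1-\lambda)v$. It follows that
$$
\frac{I-1}\mu\le\frac{1-\lambda v}2-\frac\lambda{\mu'}\Big\{\frac v2\ln\frac1v+(1-\lambda)v\Big\}.
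$$
Finally, $\lambda/\mu'\ge1-\lambda/2\ge3/4$ and $(1-\lambda/2)(1-\lambda)\ge1-3\lambda/2$. The right side is thus at most $\frac12+\lambda v-v-\frac38v\ln(1/v)$. Now (S7) gives (S8). ∎

### S4.2 A universal list of subcubes

Fix $\eta\in(0,1/20)$ such that $1/(2\eta)$ is an integer and $7\eta\le\varepsilon$.

**Lemma S7.** *There is a list $\mathcal D$ of at most $2^{(1-\eta^2/3)M}$ subcubes, each of dimension at least $\eta M$, with the following properties.*

*(a) For every $G$, $\sum_{A\in\mathcal D}U_A(G)\le\nu:=6\cdot2^{-\eta^2M/3}$.*

*(b) Every edge-independent $p$ with $H(p)\ge(1/2+4\eta)M$ is within negligible distance of a mixture of distributions $U_A$ with $A\in\mathcal D$ and $\dim A\ge H(p)-(1/2+3\eta)M$.*

*Proof.* **Part 1: construction.** Let $D=\lceil2^{(1-\eta^2/2)M}\rceil$. For each $\lambda\in\{\eta,2\eta,\dots,1/2\}$, draw $M^3$ independent batches of $D$ independent words from $Q_\lambda^{\otimes M}$. The total number of words is at most $2^{(1-\eta^2/3)M}$. Keep those of dimension at least $\eta M$.

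Under $Q_\lambda^{\otimes M}$ we have $\mathbb EU_A(G)=2^{-M}$. The sum in (a) thus has mean at most $\nu/6$ and independent terms bounded by $2^{-\eta M}$. By Chernoff's bound, (a) fails with probability at most $2^M2^{-\nu2^{\eta M}}\to0$.

**Part 2: choice of $\lambda$.** Fix $p$ as in (b), and write $H=H(p)$ and $V=\sum_e4p_e(1-p_e)$. By (S7), $H-V/2\le M/2$. As $\lambda$ runs through its grid, $H-\lambda V$ starts at or above $(1/2+3\eta)M$ and decreases in steps of at most $\eta M$. Some grid value therefore satisfies
$$
(1/2+\eta)M\le H-\lambda V\le(1/2+2\eta)M .
$$

With this $\lambda$, generate $(A,G)$ coordinatewise as in Section S4.1, so that $G\sim p$. Write $\pi$ for the law of $A$, put $Q=Q_\lambda^{\otimes M}$, and define
$$
Y(A,G)=\log\frac{\pi(A)U_A(G)}{Q(A)p(G)}=\sum_e\log\frac{\mathbb P(A_e\mid G_e)}{Q_\lambda(A_e)} .
$$
Summing (S8) over the pairs and using $\mu\ge\lambda\ge\eta$ gives $\mathbb EY\le(1-\eta^2)M$. The summands $Y_e$ satisfy $2^{Y_e}\le2/\eta$ and $\mathbb E2^{-Y_e}\le1$. Also $\mathbb E\dim A=\lambda V\ge H-(1/2+2\eta)M$. By Bernstein's bound, the set
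$$
\mathcal T=\big\{(A,G):\ \pi(A)U_A(G)>0,\ \ Y\le(1-3\eta^2/4)M,\ \ \dim A\ge H-(1/2+3\eta)M\big\}
$$
has a complement of negligible probability, uniformly in $p$.

**Part 3: one batch.** For a batch $A^{(1)},\dots,A^{(D)}$ drawn with this $\lambda$, define
$$
g(G)=\frac1D\sum_{i=1}^D\frac{\pi(A^{(i)})}{Q(A^{(i)})}\,U_{A^{(i)}}(G)\,1\{(A^{(i)},G)\in\mathcal T\}.
$$
Then $\mathbb Eg\le p$ pointwise, and $\|\mathbb Eg-p\|_1=\mathbb P(\mathcal T^{\mathsf c})$ is negligible. Each term of the sum is at most $2^{(1-3\eta^2/4)M}p(G)$, so $\mathrm{Var}\,g(G)\le2^{-\eta^2M/4}p(G)^2$. Hence $\mathbb E\|g-p\|_1$ is negligible.

Define $g^+$ in the same way, keeping only the dimension condition in the indicator. Then $g^+\ge g$ and $\mathbb E\|g^+\|_1\le1$, so $\mathbb E\|g^+-p\|_1$ is also negligible. Normalizing $g^+$ at most doubles its distance from $p$ and produces a mixture of the form required in (b). Its subcubes have dimension at least $\eta M$, so they were kept. By Markov's inequality, each batch achieves negligible error with probability at least $1/2$.

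**Part 4: all populations.** Round each $p_e$ toward $1/2$ to a multiple of $2^{-M}$. This changes $p$ negligibly and does not decrease its entropy. It therefore suffices to treat at most $2^{2M^2}$ populations. For each, all $M^3$ batches fail with probability at most $2^{-M^3}$. Thus (a) and (b) hold together with probability tending to one. ∎

### S4.3 From subcubes to a metric

**Lemma S8.** *There are a metric $d$ on $\mathscr G$, with nonzero values in $[1,M]$, and graphs $(C_A)_{A\in\mathcal D}$ such that $\max_{A\in\mathcal D}\|\psi_{C_A,1}-U_A\|_1$ is negligible.*

*Proof.* Include each graph in a set $\mathcal C$ independently with probability $\tau=2^{-\eta^2M/4}$. By the Chebyshev and Chernoff bounds, with probability tending to one, $|\mathcal C|\ge|\mathcal D|$ and $|A\cap\mathcal C|\le6\tau|A|$ for all $A\in\mathcal D$. Fix such a set. Assign distinct graphs $C_A\in\mathcal C$ to the entries of $\mathcal D$, and put $B_A=A\setminus\mathcal C$. Then $\|U_{B_A}-U_A\|_1$ is negligible and $U_{B_A}\le2U_A$.

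Let $L=2^{\eta^2M/12}$. Join $C_A$ to each $G\in B_A$ by a link of length $\ln(|B_A|/L)\in[1,M]$. Let $d$ be the minimum of $M$ and the resulting shortest-path distance. This is a metric.

Give each link the weight $e^{-\text{length}}=LU_{B_A}(G)$, and each walk the product of its link weights. Every link joins $\mathcal C$ to its complement. The total weight at a point of $\mathcal C$ is at most $L$. By Lemma S7(a), the total weight at any other point is at most $2L\nu$.

The value $e^{-d(G,C_A)}$ is at most $e^{-M}$ plus the total weight of all walks from $C_A$ to $G$. Summing over $G$,
$$
Z_{C_A}(1)\le(2/e)^M+(1+L)\sum_{i\ge0}(2L^2\nu)^i .
$$
Both $1/L$ and $L^2\nu$ are negligible, so the right side is $L(1+\theta)$ with $\theta$ negligible. On the other hand, the direct links give $e^{-d(G,C_A)}\ge LU_{B_A}(G)$. Hence $\psi_{C_A,1}\ge U_{B_A}/(1+\theta)$, which proves the lemma. ∎

### S4.4 Conclusion

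*Proof of Theorem 3.2.* Use the metric of Lemma S8. Let $0\le\gamma\le M$ and $\gamma\le\gamma'\le\gamma+M^{-2}$. Since $d\le M$ and $Z_C$ is decreasing, $\psi_{C,\gamma'}\ge e^{-1/M}\psi_{C,\gamma}$. These parameters $(C,\gamma')$ have $P_0$-probability at least $2^{-M}M^{-2}e^{-M-1}$.

Every $\psi_{C,\gamma}$ with $\gamma\in[0,M]$ is therefore accessible. This includes $\psi_{C,0}=U_{\mathscr G}$ and the kernels $\psi_{C_A,1}$. It also includes $\psi_{C,M}$, which is within negligible distance of the point mass at $C$.

Let $K=\lceil2^{(1/2+6\eta)M}\rceil$, so that $KM^2=o(n)$. There are two cases.

* If $H(p_*)<(1/2+4\eta)M$, write $p_*$ as a mixture of point masses and apply Lemma S2 with $m=0$.
* Otherwise, apply Lemma S2 to the mixture in Lemma S7(b), with $m=H(p_*)-(1/2+3\eta)M$.

In either case, replacing each of the $K$ selected distributions by the corresponding kernel changes their average negligibly. Thus $p_*$ is approximable, and Lemma S5 gives consistency. ∎
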